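# Stochastic Bandwidth Estimation at FIFO Links: Violation Probability and Correction of Rate Scanning Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rate scanning estimates a service curve from the $(1-\varepsilon)$-percentiles of the steady-state delays of $K$ constant rate probes. For linear systems the estimate is violated with probability at most $K\varepsilon$. The method is also used at FIFO links, which are not linear. We determine what it guarantees there, in a fluid model with unlimited buffers. For one link with stationary ergodic cross traffic we derive the exact violation probability. For a path with independent, light-tailed compound Poisson cross traffic that enters and leaves at each link, the probability is $\varepsilon^{\eta+o(1)}$, with an explicit exponent $\eta<1$ whenever $K\ge2$. If the tight links have the largest utilization $u$, and $u\ge 2/(e^2-1)$, then $\eta$ tends to $1-u$ as the scan approaches the available bandwidth, regardless of path length and burst size distributions. We further show that steady-state delay distributions do not reveal the link capacity, and that no concave estimate computed from them can be valid at all FIFO links and improve on a single linear segment. Given an upper bound on the capacities, a corrected transform restores the bound $K\varepsilon$ at one link and the exponent one on the above paths.

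## 1 Introduction

Available bandwidth estimation infers from end-to-end measurements what service a new flow can expect. In the system-theoretic approach [3] the result is a *service curve*, which predicts the departures of any flow, including flows that do not resemble the probes.

Lübben, Fidler, and Liebeherr [1, 2] extended this approach to random service. They send trains at $K$ constant rates, record a $(1-\varepsilon)$-percentile of the steady-state delay for each rate, and combine the resulting linear segments into one curve. If the system is max-plus linear, the curve is violated with probability at most $K\varepsilon$.

A FIFO link with cross traffic is not linear. The method is applied to it nevertheless, and the comparative evaluation in [1] uses FIFO scheduling. The justification is that the link behaves linearly unless it is overloaded, and that the retained probing rates lie below the available bandwidth. Short overloads due to bursty cross traffic are acknowledged [1, Sec. 4.3], but their effect is not quantified. This raises the question that we address: *with what probability is the estimate violated at a FIFO link, and can the measurements be turned into a valid guarantee?*

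We find that short overloads change the order of magnitude of the violation probability. At a link where compound Poisson cross traffic of finite variance has utilization $u$, a scan that approaches the available bandwidth has, in the limit, a violation probability of at least $\varepsilon^{1-u}$. At half load, $10^{-6}$ becomes $10^{-3}$. The flow that suffers the violation never sends faster than the probes did. For paths with independent one-hop cross traffic and exponentially decaying delay tails, we compute the exact exponent.

We then show that a different processing of the same data does not help. FIFO links of arbitrarily large capacity can have identical steady-state delay distributions at all probing rates. The only concave curves that are valid for all of these links are those implied by a single segment. The missing information is one number, an upper bound on the capacity. With it we obtain a corrected estimate that, at a single link of known capacity, is best possible among concave curves apart from the union bound and the resolution of the scan.

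The paper is organized as follows. Sec. 2 reviews related work. Sec. 3 analyzes a single link and Sec. 4 a path. Sec. 5 derives the limits of the probing method and its correction. Sec. 6 gives a numerical comparison, and Sec. 7 concludes.

## 2 State-of-the-art

### 2.1 Rate Scanning of Linear Systems

Let $W(r)$ be the steady-state delay of a probe with rate $r$. For $\varepsilon\in(0,1)$ let $W^\varepsilon(r)=\inf\{w\ge0:\mathsf P[W(r)>w]\le\varepsilon\}$. For rates $0<r_1<\dots<r_K$ below the available bandwidth, the estimate of [1] is

$$\widehat T(y)=\min_{i}\Big\{\frac{y}{r_i}+W^\varepsilon(r_i)\Big\}. \tag{1}$$

It is meant to bound the time needed to serve $y$ units of data. Becker and Fidler [4] adapt the method to non-stationary linear systems and show that it cannot recover non-convex min-plus service curves. They also note that *burst* probes give optimistic estimates at FIFO multiplexers. The effect studied here is different, since it occurs for stationary systems and for probes below the available bandwidth.

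### 2.2 Service Curves of FIFO Systems

The response of FIFO links to packet trains is analyzed in [10, 11], with the aim of estimating average rates.

Service curves for FIFO links go back to Cruz [5]. They form a family with a free latency parameter, whose members cannot in general be combined into one service curve [6, Ch. 6]. Statistical versions and end-to-end bounds are derived in [7, 8]. These results start from a known capacity and a known cross traffic envelope. The inequality in our Th. 1 is a max-plus form of this family. To our knowledge, neither the violation probability of Eq. (1) under FIFO nor the class of curves that its measurements can certify has been determined before.

## 3 Inference at a FIFO Link

In this section, we identify the worst-case arrivals for a given curve and evaluate them at a single link.

### 3.1 FIFO Systems in Max-plus Algebra

Data are infinitely divisible and indexed by $x\ge0$. The non-decreasing functions $T_A(x)$ and $T_D(x)$ are the arrival and departure timestamps of the flow of interest.

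A link has capacity $C$ and an unlimited buffer. The cross traffic in $[s,t)$ is $X(s,t)$. It is stationary and ergodic with mean rate $\lambda<C$. The utilization is $u=\lambda/C$, and the available bandwidth is $\alpha=C-\lambda$.

A datum leaves a FIFO link once everything that arrived before it has been transmitted:

$$T_D(x)=\sup_{0\le y\le x}\ \sup_{s\le T_A(x-y)}\Big\{s+\frac{y+X(s,T_A(x))}{C}\Big\}. \tag{2}$$

A *path* is a sequence of such links with jointly stationary cross flows, each of which uses one link only. Eq. (2) gives $T_D\ge T_A$. It also shows that a link is *monotone*: no departure becomes earlier if arrival timestamps are increased, or if additional data are sent ahead of the flow. Both properties carry over to paths.

Let $T_S:[0,\infty)\to[0,\infty)$ be non-decreasing. The deadline that it promises to datum $x$ is

$$T_A\otimes T_S(x)=\sup_{0\le y\le x}\{T_A(x-y)+T_S(y)\}.$$

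Its *violation probability* is

$$p(T_S)=\sup_{T_A,\,x}\mathsf P\big[T_D(x)>T_A\otimes T_S(x)\big],$$

where the supremum is over deterministic arrivals. By conditioning, this also covers arrivals that are independent of the cross traffic. Increasing $T_S$ cannot increase $p(T_S)$.

The *extremal arrivals* of size $x$ are $T_A(x-y)=-T_S(y)$ for $0\le y\le x$. They correspond to the minimal probe of [4]. Let $\Lambda_x(T_S)$ be the departure time of their last datum. By monotonicity, it increases to a limit $\Lambda(T_S)$ as $x\to\infty$. For $T_S(y)=y/r$ the extremal arrivals are a constant rate train that ends at time zero, so the limit is the steady-state delay $W(r)$.

**Lemma 1.** *Given a path and a curve $T_S$, it holds that $p(T_S)=\mathsf P[\Lambda(T_S)>0]$. In particular, the segment $y/r+w$ has violation probability $\mathsf P[W(r)>w]$.*

*Proof.* Let $G=T_A\otimes T_S(x)$. Then $T_A(x-y)\le G-T_S(y)$ for all $y\in[0,x]$, so the arrivals are no later than the extremal arrivals shifted by $G$. Monotonicity and stationarity give $\mathsf P[T_D(x)>G]\le\mathsf P[\Lambda_x>0]$. The extremal arrivals have $G=0$ and attain equality. Now let $x\to\infty$. The last claim follows since $\Lambda(T_S+w)$ is distributed as $\Lambda(T_S)-w$. □

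For a single link, put $\theta=T_S(0)$ and substitute $s=-\theta-\tau$ in Eq. (2). This yields

$$\Lambda(T_S)=\sup_{\substack{y,\tau\ge0\\ T_S(y)\le\theta+\tau}}\Big\{\frac{y+X(-\theta-\tau,-\theta)}{C}-\tau\Big\}-\theta. \tag{3}$$

In particular $W(r)=W(r,0)$, where

$$W(r,t)=\sup_{\tau\ge0}\Big\{\frac{r\tau+X(t-\tau,t)}{C}-\tau\Big\}. \tag{4}$$

Unit sized packets replace $y$ by $\lfloor y\rfloor+1$ in the numerator of Eq. (3), which changes $\Lambda$ and $W$ by at most $1/C$.

### 3.2 Violation Probability of the Estimate

**Theorem 1.** *Given a single link and a curve $T_S(y)=\min_i\{y/r_i+b_i\}$ with finitely many rates $r_i\in(0,\alpha)$ and intercepts $b_i\ge0$. Define $\theta=\min_i b_i$ and the thresholds*

$$c_i=\theta+\frac{r_i}{C}\,(b_i-\theta).$$

*On every sample path and for all arrivals, with $G=T_A\otimes T_S(x)$,*

$$T_D(x)\le G+\max_i\{W(r_i,G-\theta)-c_i\}. \tag{5}$$

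*Moreover,*

$$p(T_S)=\mathsf P\big[W(r_i)>c_i\text{ for some }i\big]. \tag{6}$$

*Proof.* The constraint in Eq. (3) is equivalent to $y\le\max_i r_i(\tau+\theta-b_i)$. The right-hand side is non-negative because some $b_i$ equals $\theta$. Inserting this largest $y$ and exchanging the maximum with the supremum over $\tau$ gives

$$\Lambda(T_S)=\max_i\{W(r_i,-\theta)-c_i\}.$$

Eq. (6) follows from Lem. 1 and stationarity. Eq. (5) follows by comparison with the extremal arrivals shifted by $G$. □

For a linear system, the curve holds whenever $W(r_i)\le b_i$ for all $i$. At a FIFO link, only the fraction $r_i/C$ of the margin $b_i-\theta$ counts.

The reason is that a flow can build a queue and then slow down. Its own data drain, but cross traffic keeps arriving and inherits the queue. The curve now promises the small latency $\theta$, while the next datum must wait behind that cross traffic. The extremal arrivals do exactly this, and their rate never exceeds the largest $r_i$.

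**Corollary 1.** *Given a single link at which $(\alpha-r)W(r)$ converges in distribution to an exponential random variable as $r\uparrow\alpha$. Fix $\varepsilon$ and $r_1$, and let $r_K\uparrow\alpha$. Then*

$$\liminf p(\widehat T)\ge\varepsilon^{1-u}.$$

*For $K=2$ it also holds that $\limsup p(\widehat T)\le\varepsilon^{1-u}+\varepsilon$.*

*Proof.* Apply Th. 1 with $b_i=W^\varepsilon(r_i)$, so that $\theta=W^\varepsilon(r_1)$ is fixed. Let $m$ be the mean of the limit distribution. Then $(\alpha-r_K)b_K\to m\ln(1/\varepsilon)$, and hence $(\alpha-r_K)c_K\to(\alpha/C)\,m\ln(1/\varepsilon)$. It follows that

$$\mathsf P[W(r_K)>c_K]\to\varepsilon^{\alpha/C}=\varepsilon^{1-u}.$$

Since $\mathsf P[W(r_1)>c_1]\le\varepsilon$, Eq. (6) gives both claims. □

The assumption holds for compound Poisson cross traffic whose bursts have finite variance. There $CW(r)$ is the workload of an M|G|1 queue with service rate $C-r$, and the exponential limit is the classical heavy traffic theorem [12, Ch. X].

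Heavy tails are less harmful. If each $W(r_i)$ has a regularly varying tail of index $-\kappa$, then $c_i\ge(r_i/C)W^\varepsilon(r_i)$ gives $p(\widehat T)\le(1+o(1))\,\varepsilon\sum_i(C/r_i)^\kappa$ as $\varepsilon\to0$.

## 4 Inference on a FIFO Path

We now consider links $h=1,\dots,H$ and mark the quantities of Sec. 3 with the index $h$. The end-to-end delay remains $W(r)$, and $\alpha=\min_h\alpha_h$. A link with $\alpha_h=\alpha$ is *tight*. We use the following assumption.

**(E)** The cross flows $X_1,\dots,X_H$ are independent. For $0<r<\alpha_h$ the decay rate
$$\gamma_h(r)=-\lim_{w\to\infty}\frac1w\ln\mathsf P[W_h(r)>w]$$
exists in $(0,\infty)$, and it is continuous and strictly decreasing in $r$.

### 4.1 The Exact Exponent

A difficulty is that the input of each link depends on the cross traffic upstream, so its deadlines are random. We apply Eq. (5) with a curve that is chosen separately for each sample path, and charge each link the share of the intercepts that it consumes. The small slack in the rates follows the idea of rate relaxation from [9].

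**Theorem 2.** *Given a path that satisfies (E), rates $0<r_1<\dots<r_K<\alpha$, and numbers $b_i\ge b_1>0$. Let $U_L(y)=\min_i\{y/r_i+Lb_i\}$. Then*

$$-\lim_{L\to\infty}\frac1L\ln p(U_L)=\min_{h,i}\ \gamma_h(r_i)\Big(b_1+\frac{r_i}{C_h}(b_i-b_1)\Big). \tag{7}$$

*Proof.* Denote the right-hand side by $\eta$. The other links can only delay the input and the output of link $h$. By monotonicity, $p(U_L)$ is therefore at least the violation probability at link $h$ alone. Eq. (6) and (E) give $\liminf L^{-1}\ln p(U_L)\ge-\eta$.

For the converse, fix $q\in(0,1)$ with $r_K/q^H<\alpha$ and define

$$r_{h,i}=\frac{r_i}{q^{h-1}},\qquad c_{h,i}=q^{h-1}\Big(b_1+\frac{r_{h,i}}{C_h}(b_i-b_1)\Big),\qquad \eta_q=\min_{h,i}\gamma_h(r_{h,i})\,c_{h,i}.$$

For $\beta\ge0$, the curve $q^{h-1}U_\beta$ has rates $r_{h,i}$, and its thresholds at link $h$ are $\beta c_{h,i}$. By continuity, $\eta_q\to\eta$ as $q\uparrow1$. Define the share of link $h$ as

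$$\xi_h=\max_i\ \sup_{t\le0}\frac{W_h(r_{h,i},t)+(1-q)t}{c_{h,i}}\ \ge0.$$

The shares are independent, since $\xi_h$ depends only on $X_h$.

By (E) there is a constant $M$ with $\mathsf P[W_h(r_{h,i})>w]\le Me^{-q\gamma_h(r_{h,i})w}$ for all real $w$ and all $h,i$. Eq. (4) implies $W_h(r,t)\le W_h(r,-j)+1$ for $t\in[-j-1,-j]$. Hence, for $\beta\ge0$ and a constant $M'$,

$$\mathsf P[\xi_h>\beta]\le\sum_i\sum_{j\ge0}\mathsf P\big[W_h(r_{h,i})>\beta c_{h,i}+(1-q)j-1\big]\le M'e^{-q\eta_q\beta}. \tag{8}$$

Let $T_0$ be the extremal arrivals of size $x$ for $U_L$, and let $T_h$ be the departures from link $h$. Put $\beta_h=L-(\xi_1+\dots+\xi_h)/q$. We claim that on the event $\beta_H\ge0$,

$$T_h(x-y)\le-q^hU_{\beta_h}(y)\qquad\text{for }0\le y\le x,\ \ 0\le h\le H. \tag{9}$$

This holds for $h=0$. For the induction step we use that a minimum of sums is at least the sum of the minima:

$$U_{\beta+\beta'}(y+y')\ge U_\beta(y)+U_{\beta'}(y'). \tag{10}$$

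Apply Eq. (5) at link $h$ to the datum $x-y$ and the curve $q^{h-1}U_{\xi_h}$, which has $\theta=q^{h-1}\xi_hb_1$. By the induction hypothesis and Eq. (10), the deadline satisfies

$$G=\sup_{0\le y'\le x-y}\big\{T_{h-1}(x-y-y')+q^{h-1}U_{\xi_h}(y')\big\}\le-q^{h-1}U_{\beta_{h-1}-\xi_h}(y)\le0.$$

The definition of $\xi_h$ gives $W_h(r_{h,i},G-\theta)-\xi_hc_{h,i}\le(1-q)(\theta-G)$ for all $i$. Consequently,

$$T_h(x-y)\le qG+(1-q)\theta\le-q^h\Big(U_{\beta_{h-1}-\xi_h}(y)-\frac{1-q}{q}\,\xi_hb_1\Big)\le-q^hU_{\beta_h}(y).$$

The last step is Eq. (10) with $\beta=\beta_h$, $\beta'=(1-q)\xi_h/q$, and $y'=0$. This proves Eq. (9).

Taking $h=H$ and $y=0$ shows that $\Lambda_x(U_L)\le0$ for every $x$ whenever $\beta_H\ge0$. By Lem. 1 and independence,

$$p(U_L)\le\mathsf P\Big[\sum_h\xi_h>qL\Big]\le e^{-zqL}\prod_h\mathsf E\big[e^{z\xi_h}\big].$$

By Eq. (8), the product is finite for $0<z<q\eta_q$. Thus $\limsup L^{-1}\ln p(U_L)\le-q^2\eta_q$, and $q\uparrow1$ completes the proof. □

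For $K=1$, Th. 2 and Lem. 1 show that $W(r)$ has the decay rate $\gamma(r)=\min_h\gamma_h(r)$, as is familiar from tandems of independent queues [14]. With several rates we obtain the exponent of the estimate.

**Theorem 3.** *Given a path that satisfies (E) and fixed rates $0<r_1<\dots<r_K<\alpha$. As $\varepsilon\to0$, it holds that $p(\widehat T)=\varepsilon^{\eta+o(1)}$ with*

$$\eta=\min_{h,i}\Big\{\frac{r_i}{C_h}\,\frac{\gamma_h(r_i)}{\gamma(r_i)}+\Big(1-\frac{r_i}{C_h}\Big)\frac{\gamma_h(r_i)}{\gamma(r_1)}\Big\}. \tag{11}$$

*If $K\ge2$, then $\eta<1$, and so $p(\widehat T)/(K\varepsilon)\to\infty$.*

*Proof.* Put $L=\ln(1/\varepsilon)$ and $b_i=1/\gamma(r_i)$. The decay rate of $W(r_i)$ gives $W^\varepsilon(r_i)/L\to b_i$. For each $\delta\in(0,1)$ and small $\varepsilon$ we therefore have $U_{(1-\delta)L}\le\widehat T\le U_{(1+\delta)L}$, and Th. 2 yields Eq. (11).

If $K\ge2$, choose $i=K$ and a link with $\gamma_h(r_K)=\gamma(r_K)$. The corresponding term is below one because $\gamma(r_K)<\gamma(r_1)$. □

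### 4.2 Dependence on the Utilization

We call cross traffic *light-tailed compound Poisson* if it has two properties:

- Bursts with independent, identically distributed sizes $B>0$ arrive as a Poisson process of positive intensity.
- $\mathsf E[e^{zB}]$ is finite on an interval $[0,z^*)$, $0<z^*\le\infty$, and diverges as $z\uparrow z^*$.

Bounded and exponential sizes qualify. The effective bandwidth $\psi_h(z)=z^{-1}\ln\mathsf E[e^{zX_h(0,1)}]$ then increases strictly and continuously from $\lambda_h$ to infinity.

For $0\le r<\alpha_h$, let $z_h(r)$ solve $\psi_h(z)=C_h-r$. The Cramér–Lundberg theorem [13, Ch. IV] states that $e^{z_h(r)v}\,\mathsf P[C_hW_h(r)>v]$ has a finite positive limit as $v\to\infty$. Independent cross flows of this type thus satisfy (E) with $\gamma_h(r)=C_hz_h(r)$, and $\gamma_h(r)\to0$ as $r\uparrow\alpha_h$.

**Theorem 4.** *Given a path with independent light-tailed compound Poisson cross flows. Let $u=\max_hu_h$ and $u_*=2/(e^2-1)\approx0.313$. For every finite set of probing rates in $(0,\alpha)$,*

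$$\eta\ge1-\max\{u,u_*\}.$$

*If $u\ge u_*$ and every tight link has utilization $u$, then $\eta\to1-u$ as $r_K\uparrow\alpha$ with $r_1$ fixed.*

*Proof.* Fix $h$ and $i$. Put $z_0=z_h(0)$ and $s=z_h(r_i)/z_0\in(0,1)$. Since $\gamma(r_i)\le\gamma_h(r_i)$ and $\gamma(r_1)\le C_hz_0$, the corresponding term of Eq. (11) is at least

$$1-(1-s)(1-r_i/C_h). \tag{12}$$

Let $\phi(v)=(e^v-1)/v$, and let $B^*$ have the size-biased burst distribution of link $h$. Then $\psi_h(z)=\lambda_h\mathsf E[\phi(zB^*)]$. Define $a>0$ by $\phi(a)=1/u_h$. The equations for $z_0$ and $z_h(r_i)$ become

$$\mathsf E[\phi(z_0B^*)]=\phi(a),\qquad 1-\frac{r_i}{C_h}=\frac{\mathsf E[\phi(sz_0B^*)]}{\phi(a)}.$$

For a power series $f$ with positive coefficients, $\ln f(e^t)$ is convex, so $f(sv)/f(v)$ is non-increasing in $v>0$. Taking $f=\phi'$ shows that $\phi(sv)$ is a concave function of $\phi(v)$. Jensen's inequality then gives $\mathsf E[\phi(sz_0B^*)]\le\phi(sa)$.

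Taking $f=\phi$ and $a'=\min\{a,2\}$, we obtain

$$1-\frac{r_i}{C_h}\le\frac{\phi(sa)}{\phi(a)}\le\frac{\phi(sa')}{\phi(a')}\le\phi(2s)\max\{u_h,u_*\}.$$

Since $2^n\le(n+1)!$, we have $\phi(2s)=\sum_{n\ge0}(2s)^n/(n+1)!\le1/(1-s)$. Insertion into Eq. (12) proves the lower bound.

As $r_K\uparrow\alpha$, the decay rate $\gamma(r_K)$ tends to zero and is eventually attained by a tight link. The term of Eq. (11) for such a link and $i=K$ tends to $\alpha/C_h=1-u$. Together with the lower bound, this proves the second claim. □

The constant $u_*$ cannot be lowered. Consider one link with constant burst sizes and $u<u_*$, so that $a>2$. As $r_1\downarrow0$, the term for $r_i$ tends to $1-u(1-s)\phi(sa)$. This is below $1-u$ for small $s$, because $(1-s)\phi(sa)=1+(a/2-1)s+O(s^2)$.

*Example:* The exponent also governs the fraction of late data of a periodic flow. Under the assumptions of the first part of Th. 4, repeat the extremal arrivals for $\widehat T$ with size $x=M\ln(1/\varepsilon)$ and period $2\widehat T(x)$. Since $\widehat T((j+1)x)\le2j\widehat T(x)$ for $j\ge1$, earlier periods do not postpone the last deadline of the current period, which we take as time zero.

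Every datum in the last unit of this period departs no earlier than $\Lambda_{x-1}(\widehat T+1/r_1)$. Let $(h,i)$ attain Eq. (11). By Eq. (3), such a datum is late if the supremum defining $W_h(r_i,-\theta-1/r_1)$, restricted to $\tau\le(x-1)/r_K$, exceeds its threshold by more than $1/r_1$. By Doob's inequality, larger $\tau$ matter with a probability that is exponentially small in $x$, and hence negligible for a large constant $M$. The expected fraction of late data is thus at least $\varepsilon^{\eta+o(1)}/x$ and at most $p(\widehat T)$, so it equals $\varepsilon^{\eta+o(1)}$.

## 5 Probing Methodology

We next ask what can be guaranteed from the measured delays, first without and then with information about the capacity.

### 5.1 Unknown Capacity

By Lem. 1, each single segment $y/r_i+W^\varepsilon(r_i)$ has violation probability at most $\varepsilon$ on every path as defined in Sec. 3.1. In particular, a flow with a token bucket of size $\sigma$ and rate at most $r_i$ meets the delay bound $\sigma/r_i+W^\varepsilon(r_i)$ with probability at least $1-\varepsilon$. It is the combination of the segments that fails. The following theorem shows that no other concave combination succeeds.

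**Theorem 5.** *Given a single link. For $k\ge1$ consider the link with capacity $kC$ and cross traffic*

$$X^k(s,t)=kX(s/k,t/k)+(k-1)C(t-s),$$

*and denote its violation probabilities by $p^k$. All these links have the same available bandwidth and the same joint distribution of $(W(r))_{r>0}$. Every curve with limiting rate $\rho=\lim_{y\to\infty}y/T_S(y)\in(0,\infty)$ satisfies*

$$\liminf_{k\to\infty}p^k(T_S)\ge\mathsf P[W(\rho)>T_S(0)]. \tag{13}$$

*If such a curve is concave and $p^k(T_S)\le\varepsilon$ for all $k$, then $T_S(y)\ge y/\rho+W^\varepsilon(\rho)$ for all $y\ge0$.*

*Proof.* The mean rate of $X^k$ is $\lambda+(k-1)C$, which leaves the bandwidth $\alpha$. For all $y,\tau\ge0$,

$$\frac{ky+X^k(-k\tau,0)}{kC}-k\tau=\frac{y+X(-\tau,0)}{C}-\tau. \tag{14}$$

Setting $y=r\tau$ and taking the supremum shows that $W(r)$ does not depend on $k$.

Let $\theta=T_S(0)$. By Eq. (3) and stationarity, $p^k(T_S)$ is the probability that the quantity in Eq. (14) exceeds $\theta$ for some $y,\tau$ with $T_S(ky)\le\theta+k\tau$. If $W(\rho)>\theta$, this quantity exceeds $\theta$ for some $\tau>0$ and $0<y<\rho\tau$. Since $T_S(ky)/k\to y/\rho<\tau$, that pair meets the constraint for all large $k$. Fatou's lemma gives Eq. (13).

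If $p^k(T_S)\le\varepsilon$ for all $k$, then Eq. (13) implies $\theta\ge W^\varepsilon(\rho)$. Concavity gives $T_S(y)\ge\theta+y/\rho$. □

An estimator that uses only steady-state delay distributions returns the same curve for all $k$. If the curve is concave, has a positive finite limiting rate, and is valid at every FIFO link, then one segment is at least as good. This remains true if the distributions are known exactly at all rates. The theorem does not cover estimators that also use transients, correlations over time, or packet dispersion.

For $\widehat T$, the right-hand side of Eq. (13) is $\mathsf P[W(r_K)>W^\varepsilon(r_1)]$. Under the assumption of Cor. 1, this tends to one as $r_K\uparrow\alpha$. Hence, for every $\varepsilon$, the estimate from two rates can have a violation probability arbitrarily close to one.

### 5.2 Known Capacity

Let $\bar C$ be an upper bound on all link capacities. At a single link, $C$ can be obtained from the slope of the rate response curve in overload [10], that is, from probes of the kind that Eq. (1) discards. For a chosen latency $\theta\ge0$ define

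$$\widetilde T(y)=\theta+\min_i\frac{y+\bar C\,[W^\varepsilon(r_i)-\theta]^+}{r_i}. \tag{15}$$

Compared to Eq. (1), each margin above $\theta$ is multiplied by $\bar C/r_i$. The limiting rate is unchanged.

**Theorem 6.** *Given rates $0<r_1<\dots<r_K<\alpha$.*

*(a) At a single link, $p(\widetilde T)\le K\varepsilon$.*

*(b) At a single link, every concave curve with $T_S(0)=\theta$ and $p(T_S)\le\varepsilon$ satisfies*

$$T_S(y)\ge\theta+\inf_{r>0}\frac{y+C\,[W^\varepsilon(r)-\theta]^+}{r}\qquad\text{for all }y>0.$$

*(c) On a path that satisfies (E), the choice $\theta=W^\varepsilon(r_1)$ gives $p(\widetilde T)=\varepsilon^{1+o(1)}$ as $\varepsilon\to0$.*

*Proof.* (a) The intercepts are $b_i=\theta+(\bar C/r_i)[W^\varepsilon(r_i)-\theta]^+$, and their minimum is at least $\theta$. The thresholds of Th. 1 therefore satisfy

$$c_i\ge(1-r_i/C)\,\theta+(r_i/C)\,b_i\ge W^\varepsilon(r_i).$$

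Eq. (6) and the union bound give the claim.

(b) A bounded curve has $\Lambda=\infty$ by Eq. (3), so $T_S$ is unbounded. At each $y_0>0$ it thus has a supporting line $b+y/r\ge T_S(y)$ with $0<r<\infty$ and $b\ge\theta$. For every $\tau\ge0$, the value $y=r[\tau+\theta-b]^+$ is feasible in Eq. (3). Hence

$$\Lambda(T_S)\ge W(r,-\theta)-\theta-(r/C)(b-\theta).$$

By Lem. 1, $p(T_S)\le\varepsilon$ requires $\theta+(r/C)(b-\theta)\ge W^\varepsilon(r)$. It follows that $b\ge\theta+(C/r)[W^\varepsilon(r)-\theta]^+$, and $T_S(y_0)=b+y_0/r$ proves the claim.

(c) Divided by $\ln(1/\varepsilon)$, the intercepts converge to $b_1=1/\gamma(r_1)$ and $b_i=b_1+(\bar C/r_i)(1/\gamma(r_i)-b_1)$. Th. 2 applies as in the proof of Th. 3. Since $\bar C\ge C_h$, each term of Eq. (7) is at least $\gamma_h(r_i)/\gamma(r_i)\ge1$. The value one is attained for $i=1$ and a link with $\gamma_h(r_1)=\gamma(r_1)$. □

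## 6 Comparative Evaluation

We use the link parameters of [1]: $C=100$ Mbps, $\lambda=50$ Mbps, exponential bursts with mean $\bar B=1500$ Byte, and the probing rates $4, 8, 16, 32, 48$ Mbps. The bursts in [1] are equally spaced, whereas we take Poisson arrivals to obtain the closed form

$$\mathsf P[W(r)>w]=a_r\,e^{-(1-a_r)Cw/\bar B},\qquad a_r=\frac{\lambda}{C-r}.$$

By Eq. (6), $p(\widehat T)$ lies between the largest of the five probabilities $\mathsf P[W(r_i)>c_i]$ and their sum. The table shows both, rounded outward. The nominal value $5\varepsilon$ is a valid bound for the corrected estimate $\widetilde T$.

| $\varepsilon$ | nominal $5\varepsilon$ | $p(\widehat T)$ at least | $p(\widehat T)$ at most |
|---|---|---|---|
| $0.05$ | $0.25$ | $0.21$ | $0.53$ |
| $10^{-2}$ | $0.05$ | $0.091$ | $0.18$ |
| $10^{-3}$ | $0.005$ | $0.027$ | $0.041$ |
| $10^{-6}$ | $5\cdot10^{-6}$ | $7.4\cdot10^{-4}$ | $8.3\cdot10^{-4}$ |

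At the level $\varepsilon=0.05$ used in the experiments of [1], the discrepancy is at most about a factor of two. At $\varepsilon=10^{-6}$ it is about 150. The exponent from Eq. (11) is $\eta=12/23$.

For $\varepsilon=10^{-3}$, the percentiles at 4 and 48 Mbps are 1.6 ms and 21.4 ms. By Eq. (6), the estimate already fails when $W(48\text{ Mbps})$ exceeds 11.1 ms. With $\bar C=C$ and $\theta=W^\varepsilon(r_1)$, Eq. (15) keeps the first intercept and raises the last one to about 43 ms.

## 7 Conclusion

We determined the violation probability of rate scanning estimates under FIFO scheduling, exactly for one link and in exponent for paths with independent one-hop cross traffic and exponentially decaying delay tails. Probing below the available bandwidth makes each segment valid, but not their minimum. For light-tailed compound Poisson cross traffic and tight links of largest utilization $u\ge2/(e^2-1)$, the exponent tends to $1-u$ as the scan approaches the available bandwidth. Steady-state delay distributions alone cannot repair the estimate within the class of concave curves, whereas a bound on the capacity can. Finite buffers, cross flows that share several links, and a sharp non-asymptotic correction for paths remain open.
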